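# Gaussian Networks Whose Normalized Maximum Likelihood Prior Is Exactly Jeffreys

Claude

*Autonomous unpublished manuscript*

## Abstract

The renormalized normalized maximum likelihood (RNML) metric scores a Gaussian network one node at a time. This decomposition relies on a region of integration that, in the presence of a v-structure, is not a region of the parameter space. In this paper, we compute the normalized maximum likelihood (NML) normalizer for an arbitrary parameter region and ask when it is exactly proportional to the Jeffreys volume of that region. Such exactness follows from earlier work for decomposable models and for transitive networks. We show that a network and all of its induced subnetworks are exact if and only if, for every arc $a\to b$ in a v-structure or on a chordless cycle, every child of $b$ is a child of $a$. The criterion is the same at every sample size and strictly extends both known classes. We also show that a polytree is exact if and only if each collider is a sink or has exactly two children, both of them sinks. Finally, exactness can first fail at an arbitrarily high order in the inverse sample size.

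## 1 Introduction

Score based learning selects a Bayesian network by optimizing a scoring metric over directed acyclic graphs (DAGs). The minimum description length principle suggests the length of the NML code as such a metric, since this code has minimax regret (Shtarkov 1987). For Gaussian variables the NML normalizer diverges. The usual remedy is to confine the maximum likelihood estimate (MLE) to a region of the parameter space.

For large samples, the normalizer is approximately proportional to the Jeffreys volume of the region (Rissanen 1996). In other words, the law of the MLE under the NML distribution, called the canonical prior by Rissanen (2001), approaches the Jeffreys prior. At a finite sample size, the normalizer can be written as an integral involving the density of the MLE (Barron, Rissanen, and Yu 1998; Suzuki, Fukuzawa, and Yamanishi 2024), but that density is seldom available for a curved family.

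Alipourfard and Gao (2018) extended the regression code of Rissanen (2000) to Gaussian networks and found that the normalizer factors over the nodes. Their region is introduced as a constraint on the MLE, and it bounds the mean square of the fitted values at each node. In the network $1\to3\leftarrow2$, however, this mean square involves the sample covariance of $x_1$ and $x_2$, which the MLE does not determine. Their factorization therefore concerns a region of the sample space. We ask what remains of it for regions of the parameter space. For which networks is the product of the local normalizers correct up to a single constant, whatever the region? As we will see, these are the networks whose canonical prior is exactly the Jeffreys prior.

Earlier work supplies two classes of examples. Networks without v-structures define decomposable models, for which the law of the MLE is explicit (Dawid and Lauritzen 1993) and the renormalized saddlepoint approximation is exact (Di Caterina, Reid, and Sartori 2025). Transitive networks define lattice conditional independence models (Andersson and Perlman 1993; Andersson et al. 1997). These are orbits of a group, so exactness follows from invariance, as it does for the formula of Barndorff-Nielsen (1983). The classical converse result is that among one-dimensional natural exponential families, only the normal, gamma, and inverse Gaussian have exact renormalized saddlepoint approximations (Daniels 1980; Blæsild and Jensen 1985). We know of no earlier classification for Gaussian networks.

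In this paper, we determine the largest class of exact networks that is closed under deleting nodes. It contains networks equivalent to no member of either known class. In place of a group acting on the model, our proof applies a separate, data dependent orthogonal map to each column of the data. The construction resembles the bending of polygons along their diagonals (Kapovich and Millson 1996).

The next section fixes our notation. In section 3 we compute the normalizer, and in section 4 we prove the classification. Section 5 treats polytrees, where exactness can be decided without reference to subnetworks. Section 6 studies large samples.

## 2 Gaussian Networks

Let $G$ be a DAG on the nodes $1,\dots,m$, numbered in a topological order. Node $i$ has the parent set $\pi_i$, of size $k_i$. The Gaussian network on $G$ is

$$x_i=\alpha_i+\sum_{j\in\pi_i}\beta_{ij}x_j+\epsilon_i,\qquad \epsilon_i\sim N(0,\tau_i)\ \text{independent},$$

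with parameter $\theta=(\alpha,\beta,\tau)$ and covariance matrix $\Sigma$. We write $\Sigma_A$ for a principal submatrix, and an empty determinant equals 1. The Fisher information is block diagonal over the nodes, and the Jeffreys measure is

$$J(d\theta)=\prod_{i=1}^m 2^{-1/2}(\det\Sigma_{\pi_i})^{1/2}\,\tau_i^{-(k_i+3)/2}\,d\alpha_i\,d\beta_i\,d\tau_i. \tag{1}$$

A *subnetwork* is the Gaussian network on an induced subgraph. A *sink* is a node without children. A *v-structure* is a triple $a\to b\leftarrow a'$ with $a,a'$ nonadjacent, and $b$ is its *collider*. A *chordless cycle* is an induced cycle of the skeleton with at least four nodes. It is *alternating* if it contains no directed path with two arcs.

Markov equivalent DAGs define the same model and have the same multiset of in-degrees (Chickering 1995). The *essential graph* $G^*$ has an arrow wherever all DAGs equivalent to $G$ agree, and an undirected edge elsewhere. Its *chain components* are the connected components of its undirected part. We use the following facts (Andersson, Madigan, and Perlman 1997).

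* **(E1)** No cycle of $G^*$ contains an arrow and traverses all of its arrows forward. Each chain component $K$ is chordal, and all of its nodes receive arrows from the same set $P(K)$.
* **(E2)** Each arrow $a\to b$ lies in one of four induced configurations:
  * (a) $d\to a\to b$, with $d,b$ nonadjacent;
  * (b) a v-structure;
  * (c) $a\to d\to b$;
  * (d) $a-d\to b$ and $a-d'\to b$, with $d,d'$ nonadjacent.
* **(E3)** Keeping the arrows and orienting each chain component acyclically and without v-structures gives a DAG equivalent to $G$.

## 3 Normalized Maximum Likelihood

Throughout, the sample size satisfies $n\ge\max_i k_i+2$, so that the MLE $\hat\theta$ exists almost everywhere. We put $\nu=n-1$. The NML normalizer of a parameter region $\Omega$ is

$$C_n(\Omega)=\int_{\hat\theta(y^n)\in\Omega}p\big(y^n;\hat\theta(y^n)\big)\,dy^n .$$

To compute it, we generate centered data having a prescribed MLE. Given $\theta$, define $z_1,\dots,z_m\in\mathbb R^\nu$ successively by

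$$z_i=\sum_{j\in\pi_i}\beta_{ij}z_j+\sqrt{\tau_i}\,u_i. \tag{2}$$

Given the past, $u_i$ is a uniform unit vector orthogonal to $V_{\pi_i}$, where $V_A=\operatorname{span}\{z_j:j\in A\}$. Let $S$ be the Gram matrix of the $z_i$, and set

$$\Lambda_i=\frac{\det S_{\pi_i}}{\det\Sigma_{\pi_i}},\qquad W_n(\theta)=\mathbb E\prod_{i=1}^m\Lambda_i^{1/2}.$$

**Theorem 1.** *The function $W_n$ is continuous, and for every measurable $\Omega$,*

$$C_n(\Omega)=\prod_{i=1}^m c_n(k_i)\int_\Omega W_n\,dJ,\qquad c_n(k)=\frac{\sqrt2\,(n/2e)^{n/2}}{\pi^{(k+1)/2}\,\Gamma\big(\frac{n-k-1}{2}\big)}. \tag{3}$$

*If $G$ has no v-structure, then $W_n\equiv1$. The converse holds when $n>m$.*

**Proof.** Fix the data columns preceding node $i$, and let $X$ consist of the constant column and the parent columns. Write the $i$th column as $X(\alpha_i,\beta_i)^{\mathsf T}+\sqrt{n\tau_i}\,u_i$, where $u_i$ is a unit vector orthogonal to $X$. Then $(\alpha_i,\beta_i,\tau_i)$ is the MLE at this node, and the maximized local likelihood is $(2\pi e\tau_i)^{-n/2}$. In polar coordinates, Lebesgue measure becomes

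$$\det(X^{\mathsf T}X)^{1/2}\,\frac{(\pi n)^{(\nu-k_i)/2}}{\Gamma\big(\frac{\nu-k_i}{2}\big)}\,\tau_i^{(\nu-k_i)/2-1}\,d\alpha_i\,d\beta_i\,d\tau_i$$

times the uniform law of $u_i$. The centered columns divided by $\sqrt n$ satisfy (2), and $\det(X^{\mathsf T}X)=n^{k_i+1}\det S_{\pi_i}$. Multiplying over the nodes and comparing with (1) gives (3).

For continuity, integrate out $u_m,\dots,u_1$ in turn. The conditional law of $u_i$ varies continuously wherever $\det S_{\pi_i}>0$. Where this determinant vanishes, so does $\Lambda_i$, while the other factors stay locally bounded.

If there is no v-structure, each $\pi_i$ is a clique. Induction in (2) then gives $S_{ij}=\Sigma_{ij}$ whenever $i,j$ are equal or adjacent, so every $\Lambda_i$ equals 1.

Conversely, let $n>m$ and $\beta=0$. The $u_i$ are almost surely linearly independent, so those of nonadjacent nodes are almost surely not orthogonal. By Hadamard's inequality $\Lambda_i\le1$, with strict inequality at a collider. ∎

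Both $C_n$ and $J$ depend only on the model. Hence, by (3), *equivalent DAGs have the same $W_n$ as a function of $\Sigma$*.

We also record the behavior of (2) for large $\nu$. Let $I+N$ be the Gram matrix of the $u_i$. For $j<i$, conditioning on the past gives

$$\mathbb E N_{ij}=0,\qquad \mathbb E N_{ij}^2\le(\nu-k_i)^{-1},\qquad \mathbb E N_{ij}^4\le3(\nu-k_i)^{-2}. \tag{4}$$

We have $S=B(I+N)B^{\mathsf T}$ and $\Sigma=BB^{\mathsf T}$ for a matrix $B$ depending only on $\theta$. Therefore $\Lambda_i\to1$ in probability as $\nu\to\infty$.

### Comparison with the Local Normalizers

The parameter version of the region of Alipourfard and Gao is given by $\tau_i\ge\tau_i^0$ and $\mathbb E_\theta(\alpha_i+\sum_j\beta_{ij}x_j)^2\le R_i^0$ for all $i$. Integrating (1) from the last node to the first shows that $J(\Omega)\prod_i c_n(k_i)$ is then the product of the regression normalizers of the nodes. Thus $W_n$ is precisely the factor that a node-by-node calculation omits.

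We call $G$ *exact* at sample size $n$ if $W_n$ is a constant $w_n(G)$. Equivalently, on every region of positive finite volume, the MLE has the Jeffreys prior as its law under the NML distribution. The code length of an exact network is

$$\frac n2\sum_i\ln(2\pi e\hat\tau_i)+\sum_i\ln c_n(k_i)+\ln J(\Omega)+\ln w_n(G).$$

## 4 Exact Networks

Call an arc $a\to b$ *inherited* if every child of $b$ is a child of $a$. Our criterion is:

> **(H)** Every arc that lies in a v-structure or on a chordless cycle is inherited.

An arc lies on a chordless cycle exactly when its ends remain connected after the arc and their common neighbors are deleted. So (H) can be tested in polynomial time.

Networks without v-structures satisfy (H) vacuously, and in a transitive network every arc is inherited. For a further family, take a tree directed away from its root and add any number of sinks, each having a connected subtree as its parent set. The arcs into the new sinks are inherited. No tree arc lies in a v-structure or on a chordless cycle, because a sink with parents on both sides of the arc is adjacent to both of its ends. When the tree is a path, the exactness of this family reflects the independence of vine partial correlations (Joe 2006). A small network satisfying (H) that is equivalent to no member of the two known classes is $1\to2\to3\to5\leftarrow4$.

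We need three graph lemmas. Under (H), every chordless cycle is alternating, since a path $a\to b\to c$ on it would force a chord. All of its arcs then lie in v-structures. Consequently,

$$\text{no undirected edge of } G^* \text{ lies on a chordless cycle.} \tag{5}$$

**Lemma 1.** *Under (H), if $a\to b\to c$ are arrows of $G^*$, then so is $a\to c$.*

**Proof.** By (E1), it suffices to show that $a$ and $c$ are adjacent. Choose a counterexample with $b$ smallest and, subject to this, $a$ largest. Apply (E2) to $a\to b$.

In case (a), $(d,a,b)$ is a counterexample with a smaller middle node. In case (b), the arc $a\to b$ is inherited. In case (c), either $(d,b,c)$ is a counterexample with a larger first node, or $d\to c$ and $(a,d,c)$ is one with a smaller middle node. In case (d), the arcs $d\to b$ and $d'\to b$ are inherited. Then $a,d,c,d'$ is a chordless cycle, contradicting (5). ∎

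**Lemma 2.** *Assume (H), and let $Q$ be an ordered clique in a chain component $K$. Some DAG equivalent to $G$ has a topological order that lists $P(K)$ first and then $Q$ in the given order.*

**Proof.** Put $F_K=Q$, and put $F_L=L\cap P(K)$ for every other chain component $L$. We claim that if $D$ is a connected component of $L\setminus F_L$, then the neighbors of $D$ in $F_L$ form a clique.

This is clear for $L=K$. Otherwise, suppose that two such neighbors are nonadjacent, and join them by a shortest path through $D$. A node of $K$ is adjacent to both ends of the path. By (E1), it is adjacent to no node of $D$. We obtain a chordless cycle contradicting (5).

A chordal graph is complete or has two nonadjacent simplicial nodes, that is, nodes whose neighbors form a clique (Dirac 1961). Applied to $D$ and its neighbors in $L$, this gives a node of $D$ that is simplicial in $L$. Deleting it preserves the claim. We can therefore delete all of $L\setminus F_L$ by simplicial nodes, and then all of $F_L$, deleting $Q$ in reverse order.

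Direct each edge toward the node deleted earlier. By (E3), the resulting DAG is equivalent to $G$, and no arc within $L$ enters $F_L$ from outside. Together with Lemma 1, this shows that $P(K)$ and $P(K)\cup Q$ are closed under taking parents. ∎

**Lemma 3.** *Let $Q$ be a clique none of whose edges lies on a chordless cycle, and let $U$ be a set of nodes disjoint from $Q$. Write $A_v$ for the set of neighbors of $v$ in $Q$. There are linear orders $<_v$ on $Q$, for $v\in U$, such that:*

1. *$A_v$ is an initial segment of $<_v$.*
2. *If $v,w\in U$ are adjacent, then one of $A_v,A_w$ contains the other. The larger set is an initial segment of both orders, and the orders agree outside it.*

**Proof.** We use induction on $|Q|$, the empty case being trivial. Give arbitrary orders to the nodes with $A_v=Q$. Let $D$ be a connected component of the remaining nodes of $U$. We claim that some node of $Q$ has no neighbor in $D$.

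Take $v_0\in D$ with $A_{v_0}$ maximal under inclusion, and take $q\in Q\setminus A_{v_0}$. Suppose that $q$ has a neighbor in $D$, and let $v_0,\dots,v_l$ be a shortest path in $D$ to such a neighbor. By maximality there is $a\in A_{v_0}\setminus A_{v_l}$. If $v_i$ is the last node of the path adjacent to $a$, then $a,v_i,\dots,v_l,q$ is a chordless cycle through the edge $aq$. This contradiction proves the claim.

Apply the induction hypothesis to $Q\setminus\{q\}$ and $D$, and append $q$ to each resulting order. Two adjacent nodes either lie in the same $D$ or include a node with $A_v=Q$. In both cases the second property holds. ∎

**Theorem 2.** *Fix any $n\ge\max_i k_i+2$. The network $G$ and all of its subnetworks are exact at sample size $n$ if and only if $G$ satisfies (H).*

**Proof of necessity.** Suppose that (H) fails. Then $G$ has a collider, so $\nu\ge3$. Put $f(t)=\sqrt{1-t^2}$. We find a subnetwork that is not exact.

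*Case 1: an arc of a v-structure is not inherited.* Let $a\to b\leftarrow a'$ be the v-structure, and let $c$ be a child of $b$ but not of $a$. On these four nodes take $\tau=1$, $\beta_{ba}=\beta_{ba'}=t$, and all other coefficients zero. The variable $r=\langle u_a,u_{a'}\rangle$ is symmetric and nondegenerate. We have $\Lambda_b=1-r^2$ and

$$\Lambda_c=1+\frac{2t^2}{1+2t^2}\,r\quad\text{if }a'\notin\pi_c,\qquad \Lambda_c=1-\frac{t^2}{1+t^2}\,r^2\quad\text{if }a'\in\pi_c .$$

In both cases $W_n$ is strictly smaller at $t\ne0$ than at $t=0$. In the first case this follows from the symmetry of $r$ and the strict concavity of the square root.

*Case 2: all arcs of v-structures are inherited.* Then some chordless cycle is not alternating, and we take it as the subnetwork. Deleting its $s\ge1$ colliders leaves $s$ paths, at least one of which has an edge.

Give the path variables unit variances, with correlation $\rho_e$ across each path edge $e$. The corresponding $z_j$ are unit vectors with inner product $\rho_e$ across $e$, so the two vectors merge as $\rho_e\to1$. Different paths are independent, and the law of each is rotation invariant.

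Suppose that $s=1$, so that the path has at least two edges. If some $\rho_e$ is zero, then $W_n=\mathbb Ef(r)$, where $r$ is the inner product of the two end vectors. Set one correlation to 0 and let the others tend to 1. Then $r\to0$ and $W_n\to1$. Next set the correlations of two adjacent edges to 0 and let the others tend to 1. Then $r$ converges in law to a coordinate of a uniform unit vector in $\mathbb R^{\nu-1}$, and the limit of $W_n$ is less than 1.

Suppose that $s\ge2$. Fix one correlation at $\rho$ and let the others tend to 1. Then $W_n$ tends to

$$h_s(\rho)=\mathbb E\prod_{j=1}^s f(\langle v_{j-1},v_j\rangle), \tag{6}$$

where $v_0,v_s$ are unit vectors with inner product $\rho$, and $v_1,\dots,v_{s-1}$ are independent uniform unit vectors. Let $T$ be the self-adjoint operator on the sphere with kernel $f(\langle v,v'\rangle)$. Then $h_s$ gives the kernel of $T^s$. If $h_s$ were constant, $T^s$ would annihilate all functions of mean zero. So would $T$, and $f$ would be constant, which is false.

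**Proof of sufficiency.** Condition (H) passes to induced subgraphs, so it suffices to show that $G$ is exact. We will set all coefficients to zero without changing $W_n$. This completes the proof, because at $\beta=0$ the $\Lambda_i$ do not depend on $\alpha$ or $\tau$.

*Step 1: the coefficients on arrows.* Let $K_v$ be the chain component of $v$. Call a set $A$ *closed* if $P(K_v)\subseteq A$ for all $v\in A$. By Lemma 1, each $P(K)$ and each $\pi_v$ is closed.

Define vectors $y_v$ by (2) with the same $u_v$, but with the coefficients on all arrows of $G^*$ set to zero. By induction, $z_v-y_v$ is a nonrandom linear combination of the $y_j$ with $j\in P(K_v)$. On a closed set, the $z_v$ and the $y_v$ are therefore related by a triangular matrix with unit diagonal. The same matrix relates the two population covariances.

It follows that the parent spans agree, so that $y$ has the law (2) for the new parameter, and that every $\Lambda_v$ is unchanged. From now on, different chain components are independent under $\Sigma$.

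*Step 2: preparing a node.* We remove the remaining coefficients for $b=m,m-1,\dots,1$ in turn. Suppose that $\beta_v=0$ for all $v>b$, and call these nodes *idle*. Let $\Sigma'$ be the covariance obtained by also setting $\beta_b=0$. Under both $\Sigma$ and $\Sigma'$, each idle variable is independent of all the others. The two matrices agree outside row and column $b$.

Put $P=P(K_b)$ and $Q=\{b\}\cup(\pi_b\cap K_b)$, and let $U$ be the set of remaining nodes. The set $Q$ is a clique, since undirected edges lie in no v-structure. Every neighbor of $b$ in $U$ is a child of $b$ in $G$. Hence

$$\text{every neighbor of } b \text{ in } U \text{ is idle.} \tag{7}$$

By Lemma 2, we may compare $W_n(\Sigma)$ and $W_n(\Sigma')$ in an equivalent DAG ordered as $P,Q,U$, with $b$ last in $Q$. For the rest of the proof, parents and parameters refer to this DAG.

The parameters $\theta,\theta'$ of $\Sigma,\Sigma'$ still differ only in $\beta_b$. Indeed, the parents of $b$ are unchanged, idle nodes still have zero coefficients, and by (7) only idle nodes have $b$ as a parent.

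Generate $z$ by (2) under $\theta$. The nodes of $Q$ have zero coefficients on $P$. Hence the vectors $u_q$, $q\in Q$, form an orthonormal basis of $V_Q$, and $V_Q\perp V_P$. Define

$$z'_b=\sqrt{\tau_b}\,u_b,\qquad z'_j=z_j\quad\text{for } j\in(P\cup Q)\setminus\{b\}.$$

On $P\cup Q$, this is the process (2) under $\theta'$. The families $z_Q$ and $z'_Q$ are bases of $V_Q$, with Gram matrices $\Sigma_Q$ and $\Sigma'_Q$. We write $V'_A$ for spans of primed vectors.

*Step 3: moving the other nodes.* Take the orders of Lemma 3, which applies by (5). For $v\in U$, orthonormalize both $z_Q$ and $z'_Q$ by the Gram–Schmidt procedure in the order $<_v$. Let $O_v$ be the orthogonal map that sends the first basis to the second and fixes $V_Q^\perp$ pointwise. If $A$ is an initial segment of $<_v$, then:

* $O_vV_A=V'_A$;
* if $b\notin A$, then $O_v$ fixes $V_A$ pointwise;
* if $A$ is also initial in $<_w$ and the two orders agree outside $A$, then $O_v=O_w$ on $V_A^\perp$.

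Define $z'_v=O_vz_v$ and $u'_v=O_vu_v$ for $v\in U$. We claim that for every arc $v\to w$ within $U$,

$$z'_v-O_wz_v\in V'_{A_w},\quad\text{and this vector is zero unless } w \text{ is idle.} \tag{8}$$

Let $A$ be the larger of $A_v$ and $A_w$, so that $O_v=O_w$ on $V_A^\perp$. There are three cases.

* If $b\notin A$, both maps fix $V_A$ pointwise, so they are equal.
* If $b\in A=A_v$, then $v$ is idle by (7). Thus $z_v=\sqrt{\tau_v}\,u_v$ is orthogonal to $V_A$, and $O_vz_v=O_wz_v$.
* If $b\in A=A_w$, then $w$ is idle. Only the component of $z_v$ in $V_A$ contributes to the difference, and both maps send $V_A$ to $V'_A$.

This proves (8).

*Step 4: the law of the new vectors.* Fix $w\in U$. The map $O_w$ fixes the parents of $w$ in $P$ and sends $V_{A_w}$ to $V'_{A_w}$. With (8), this gives $O_wV_{\pi_w}=V'_{\pi_w}$. Moreover, $O_w$ is determined by the vectors of $Q$, which precede $w$. Given the past, $u'_w$ is therefore a uniform unit vector orthogonal to $V'_{\pi_w}$.

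If $w$ is idle, then $z'_w=\sqrt{\tau_w}\,u'_w$. Otherwise $b\notin A_w$, and by (8) we have $O_wz_j=z'_j$ for every parent $j$. In either case the primed vectors satisfy (2) at $w$. Thus $z'$ has the law (2) under $\theta'$.

*Step 5: the determinants.* Compare the families $(O_wz_j)_{j\in\pi_w}$ and $(z'_j)_{j\in\pi_w}$. Their members indexed by $A_w$ are bases of $V'_{A_w}$, with Gram matrices $\Sigma_{A_w}$ and $\Sigma'_{A_w}$. Their other members agree modulo $V'_{A_w}$. Hence

$$\det S'_{\pi_w}=\frac{\det\Sigma'_{A_w}}{\det\Sigma_{A_w}}\,\det S_{\pi_w}.$$

It follows that $\Lambda'_w=\kappa_w\Lambda_w$, where $\kappa_w$ is nonrandom and does not depend on $\nu$. The construction works for every larger $\nu$, and both $\Lambda_w$ and $\Lambda'_w$ tend to 1 in probability as $\nu\to\infty$. So $\kappa_w=1$.

The parents of the nodes in $P\cup Q$ were not moved. Thus $\Lambda'_i=\Lambda_i$ for all $i$, and $W_n(\Sigma')=W_n(\Sigma)$. ∎

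## 5 Polytrees

A polytree is a DAG whose skeleton is a forest. For polytrees we can decide the exactness of the network itself and evaluate the constant.

**Theorem 3.** *Fix any $n\ge\max_i k_i+2$. A polytree is exact if and only if every collider is a sink or has exactly two children, both of them sinks. In that case,*

$$w_n(G)=\prod_{i=1}^m\frac{\Gamma(\frac n2)}{\Gamma(\frac{n-k_i}2)}\left(\frac{\Gamma(\frac{n-1}2)}{\Gamma(\frac n2)}\right)^{k_i}. \tag{9}$$

**Proof.** Let $M_v$ be the Gram matrix of the unit vectors $z_j/\|z_j\|$, $j\in\pi_v$. The parents of $v$ lie in different connected components of the subgraph on $1,\dots,v-1$. The vectors of these components are independent and have rotation invariant laws. Given the Gram matrices within the components, the directions of the parents are therefore independent and uniform.

Those Gram matrices determine every earlier $M_{v'}$. Hence the $M_v$ are independent, and each is distributed as the Gram matrix of $k_v$ independent uniform unit vectors. In particular, $\det M_v$ is a product of independent $\mathrm{Beta}(\frac{\nu-j}2,\frac j2)$ variables for $1\le j<k_v$. It follows that $\prod_v\mathbb E(\det M_v)^{1/2}$ equals the right side of (9), which we denote by $w$.

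Let $\tilde{\mathbb E}$ denote expectation after the law of each $M_v$ is reweighted by $(\det M_v)^{1/2}$. The matrices remain independent, and their off-diagonal entries remain symmetric about zero. If $d_j$ is the number of children of $j$, then

$$W_n=w\,\tilde{\mathbb E}\prod_j\Big(\frac{S_{jj}}{\Sigma_{jj}}\Big)^{d_j/2},\qquad S_{vv}=\tau_v+\sum_{j,l\in\pi_v}\beta_{vj}\beta_{vl}\sqrt{S_{jj}S_{ll}}\,(M_v)_{jl}.$$

Assume the stated condition. A node $j$ with $d_j>0$ then has no collider among its proper ancestors. If $j$ is not a collider, $S_{jj}=\Sigma_{jj}$. If it is a collider, then $d_j/2=1$, and $S_{jj}/\Sigma_{jj}-1$ is a fixed linear combination of the off-diagonal entries of $M_j$. The factors are independent with mean 1, so $W_n=w$.

Conversely, let $b$ be a collider with parents $a,a'$ and a child $c$. Allow only $\beta_{ba}$, $\beta_{ba'}$, and $\beta_{cb}$ to be nonzero, and put $r=(M_b)_{aa'}$. For any $\gamma,\delta\in[0,1)$, these coefficients can be chosen so that

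$$W_n/w=\tilde{\mathbb E}\big[(1+\gamma r)^{d_b/2}(1+\gamma\delta r)^{d_c/2}\big].$$

The coefficient of $\gamma^2$ is

$$\tfrac18\,\tilde{\mathbb E}[r^2]\,\big(d_b(d_b-2)+2d_bd_c\,\delta+d_c(d_c-2)\,\delta^2\big).$$

Exactness makes this vanish for every $\delta$. Since $d_b\ge1$, we get $d_b=2$ and $d_c=0$. ∎

In particular, the collider $1\to3\leftarrow2$ is exact, ceases to be exact when node 3 is given one child, and is exact again when node 3 is given two. The reference to subnetworks in Theorem 2 therefore cannot be dropped.

## 6 Asymptotic Behavior

We now measure the error of the node-by-node calculation. It is small uniformly over the whole parameter space, and its dependence on the parameter can be far smaller still.

**Theorem 4.**

1. *For every fixed $G$, we have $\sup_\theta|W_n(\theta)-1|=O(1/n)$. If $G$ has $v(G)$ v-structures, then at $\beta=0$,*
$$W_n=1-\frac{v(G)}{2n}+o(1/n).$$
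*For an exact network, this is the expansion of $w_n(G)$.*
2. *Let $G$ be a cycle with $2s+1$ nodes and $s\ge2$ colliders. Let $\rho$ be the correlation across the one edge that meets no collider. Then $W_n$ depends only on $\rho$, and*
$$W_n(\rho)-W_n(0)=\tfrac12(-1)^s\rho^2\,n^{2-2s}+O(n^{1-2s}).$$

**Proof.** Each $\Lambda_i$ is the determinant of the compression of $I+N$ to a nonrandom subspace, namely the span of the rows of $B$ indexed by $\pi_i$. Let $\Pi_i$ be the orthogonal projection onto this subspace. The matrix $N$ is bounded, and $|\sqrt{1+x}-1-x/2|\le x^2/2$ for $x\ge-1$. Hence, uniformly in $\theta$,

$$\prod_i\Lambda_i^{1/2}=1+\tfrac12\sum_i\operatorname{tr}(\Pi_iN)+O(\|N\|^2).$$

The uniform bound now follows from (4).

At $\beta=0$, we have $\Lambda_i=1-\sum N_{jl}^2+O(\|N\|^3)$, where the sum is over nonadjacent pairs $j<l$ in $\pi_i$. Given the past of $l$, the mean of $N_{jl}^2$ is the squared distance from $u_j$ to $V_{\pi_l}$, divided by $\nu-\dim V_{\pi_l}$. This distance tends to 1 in probability, so $\mathbb EN_{jl}^2=(1+o(1))/n$. Since $\mathbb E\|N\|^3=O(n^{-3/2})$ by (4), the first part follows.

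For the cycle, rescaling the variables shows that $W_n=h_s(\rho)$, as in (6). Let $\lambda_l$ be the eigenvalue of $T$ on spherical harmonics of degree $l$, and let $\mu_l$ be its multiplicity. Let $g_l$ be the corresponding Gegenbauer polynomial, normalized by $g_l(1)=1$, so that $|g_l|\le1$. The addition formula gives

$$h_s(\rho)=\sum_l\mu_l\lambda_l^s\,g_l(\rho).$$

Let $t$ be a coordinate of a uniform unit vector in $\mathbb R^\nu$, so that $\lambda_l=\mathbb E[f(t)g_l(t)]$. We have $\lambda_0=1+O(1/\nu)$ and $\lambda_1=0$. Also

$$g_2(t)=\frac{\nu t^2-1}{\nu-1},\qquad \mu_2=\frac{(\nu-1)(\nu+2)}2 .$$

Reweighting the law of $t$ by $f$ raises the dimension by one and gives $t^2$ the mean $1/(\nu+1)$. Therefore $\lambda_2=-\lambda_0/(\nu^2-1)$.

By Parseval's identity,

$$\sum_{l\ge3}\mu_l\lambda_l^2\le\mathbb E\big(f(t)-1+t^2/2\big)^2\le\tfrac14\mathbb Et^8=O(\nu^{-4}).$$

In particular $\sup_{l\ge3}|\lambda_l|=O(\nu^{-2})$, so the terms with $l\ge3$ contribute $O(\nu^{-2s})$ to $h_s$. Thus

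$$h_s(\rho)-h_s(0)=\tfrac12\nu(\nu+2)\lambda_2^s\,\rho^2+O(\nu^{-2s}),$$

which proves the second part. ∎

Consequently, no fixed number of terms in the large sample expansion of the normalizer can certify exactness for all Gaussian networks.

## 7 Conclusion

We computed the NML normalizer of a Gaussian network over an arbitrary parameter region and isolated the factor by which it differs from the node-by-node calculation behind the RNML metric. This factor is constant for a network and all of its subnetworks precisely when the arcs of its v-structures and chordless cycles are inherited. For these networks, the canonical prior is the Jeffreys prior at every admissible sample size. The local calculation then overstates the code length by an amount that does not depend on the region, asymptotically $1/(2n)$ nats per v-structure.

A network can also be exact while one of its subnetworks is not. We determined all such networks among polytrees. Their classification among general DAGs remains open.

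## References

Alipourfard, B., and Gao, J. X. 2018. Renormalized normalized maximum likelihood and three-part code criteria for learning Gaussian networks. arXiv:1810.08749.

Andersson, S. A.; Madigan, D.; and Perlman, M. D. 1997. A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.* 25:505–541.

Andersson, S. A.; Madigan, D.; Perlman, M. D.; and Triggs, C. M. 1997. A graphical characterization of lattice conditional independence models. *Ann. Math. Artif. Intell.* 21:27–50.

Andersson, S. A., and Perlman, M. D. 1993. Lattice models for conditional independence in a multivariate normal distribution. *Ann. Statist.* 21:1318–1358.

Barndorff-Nielsen, O. 1983. On a formula for the distribution of the maximum likelihood estimator. *Biometrika* 70:343–365.

Barron, A.; Rissanen, J.; and Yu, B. 1998. The minimum description length principle in coding and modeling. *IEEE Trans. Inform. Theory* 44:2743–2760.

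Blæsild, P., and Jensen, J. L. 1985. Saddlepoint formulas for reproductive exponential models. *Scand. J. Statist.* 12:193–202.

Chickering, D. M. 1995. A transformational characterization of equivalent Bayesian network structures. In *Proc. UAI*, 87–98.

Daniels, H. E. 1980. Exact saddlepoint approximations. *Biometrika* 67:59–63.

Dawid, A. P., and Lauritzen, S. L. 1993. Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* 21:1272–1317.

Di Caterina, C.; Reid, N.; and Sartori, N. 2025. Directional tests in Gaussian graphical models. *Statist. Sinica* 35:361–387.

Dirac, G. A. 1961. On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg* 25:71–76.

Joe, H. 2006. Generating random correlation matrices based on partial correlations. *J. Multivariate Anal.* 97:2177–2189.

Kapovich, M., and Millson, J. J. 1996. The symplectic geometry of polygons in Euclidean space. *J. Differential Geom.* 44:479–513.

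Rissanen, J. 1996. Fisher information and stochastic complexity. *IEEE Trans. Inform. Theory* 42:40–47.

Rissanen, J. 2000. MDL denoising. *IEEE Trans. Inform. Theory* 46:2537–2543.

Rissanen, J. 2001. Strong optimality of the normalized ML models as universal codes and information in data. *IEEE Trans. Inform. Theory* 47:1712–1717.

Shtarkov, Y. M. 1987. Universal sequential coding of single messages. *Problemy Peredachi Informatsii* 23(3):3–17.

Suzuki, A.; Fukuzawa, K.; and Yamanishi, K. 2024. Foundation of calculating normalized maximum likelihood for continuous probability models. arXiv:2409.08387.
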